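# Real and Physical Solutions of the Symmetric Tridiagonal Inverse Quadratic Eigenvalue Problem with Two Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem, due to Ram and Elhay, of constructing real symmetric tridiagonal matrices $C$ and $K$ from the eigenvalues of $Q(\lambda)=\lambda^2I+\lambda C+K$ and those of its leading subpencil of order $n-1$. For generic data we prove that a real solution exists if and only if the real eigenvalues satisfy a ballot condition. The solutions, counted with signs, then number exactly $2^k$, where $2k$ is the number of real eigenvalues of the subpencil. If the subpencil has no real eigenvalue, there is at most one solution, with no genericity assumption. In this underdamped case, $n-1$ maximizations in one variable give necessary and sufficient conditions for the data to come from a physical mass-spring-damper chain. Uniqueness extends to underdamped networks observed on a zero forcing set. In contrast, an open set of real spectra has at least $2^{n-1}(n-1)!$ physical solutions. Distinguishing data that have a physical solution with a given margin from data that have none takes polynomial time in the underdamped case, and is NP-hard for distinct negative eigenvalues.

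**Keywords.** Quadratic pencil, symmetric tridiagonal matrix, inverse eigenvalue problem, physical realizability, Cauchy index, NP-hardness.

**AMS subject classifications.** 15A22, 15A29, 65F18, 68Q17

## 1 Introduction

The free vibrations of a row of $n\ge2$ unit masses, joined to their neighbors and to the ground by springs and dampers, obey $\ddot u+C\dot u+Ku=0$. The frequencies and decay rates are given by the eigenvalues of the quadratic pencil [18]

$$
Q(\lambda)=\lambda^2I+\lambda C+K=\begin{bmatrix} q_1&-\ell_2&&\\ -\ell_2&q_2&\ddots&\\ &\ddots&\ddots&-\ell_n\\ &&-\ell_n&q_n\end{bmatrix},\qquad
\begin{aligned} q_j&=\lambda^2+a_j\lambda+c_j,\\ \ell_j&=b_j\lambda+d_j.\end{aligned}\tag{1}
$$

We call (1) a *chain* if its coefficients are real and no $\ell_j$ is the zero polynomial. Changing the sign of an $\ell_j$ is a diagonal similarity. We identify chains that differ in this way, and take the leading coefficient of each $\ell_j$ to be positive. A chain is *physical* if

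$$
b_j>0,\quad d_j>0\quad(2\le j\le n),\qquad a_j-b_j-b_{j+1}\ge0,\quad c_j-d_j-d_{j+1}\ge0\quad(1\le j\le n),\tag{2}
$$

where $b_1=d_1=b_{n+1}=d_{n+1}=0$. The left-hand sides in (2) are the constants of the dampers and springs. We call the least of them the *margin*.

Let $Q_j$ be the leading subpencil of order $j$, and let $p_j=\det Q_j$. The pencil $Q_{n-1}$ describes the system with its last mass clamped. Our subject is the following problem of Ram and Elhay [17].

**Problem TS.** Given two self-conjugate lists $\{\lambda_i\}_1^{2n}$ and $\{\mu_i\}_1^{2n-2}$, find the chains with $p_n=\prod(\lambda-\lambda_i)$ and $p_{n-1}=\prod(\lambda-\mu_i)$.

For disjoint lists, these data are equivalent to the response $(Q^{-1})_{nn}=p_{n-1}/p_n$ measured at the last mass.

Without damping the theory is classical: the two spectra must interlace, and they determine the Jacobi matrix uniquely [4, 12, 15]. With damping, Ram and Elhay constructed the solutions over the complex numbers. They showed that distinct eigenvalues admit at most $2^n(2n-3)!/(n-2)!$ of them, or $(2n-2)!/(n-1)!$ up to signs. Their bound does not say whether any solution is real, whether any is physical, or whether two physical chains can share the same data.

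Other work treats special damping configurations [16, 19] or different data. Hassani Monfared and Lancaster [14] realize one simple real spectrum on any graph. When eigenvectors are prescribed, the equations are linear in $C$ and $K$, and physical solvability becomes a system of inequalities [8, 9]. Bai [2] characterized real solvability from four eigenpairs. Referring to [17], he stressed the difficulty of finding conditions on eigendata that ensure an exact physical solution, and turned to optimization. He also asked about other structures. To our knowledge, criteria for real or physical solvability of Problem TS have not been given.

In this paper we obtain such criteria and show that the real numbers among the $\mu_i$ govern the problem. We call the data *underdamped* if no $\mu_i$ is real. This is the case for every system with $K$ positive definite and sufficiently light damping. Our results are as follows.

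- For generic data, a real solution exists if and only if a ballot condition holds. If $2k$ of the $\mu_i$ are real, the signed number of solutions is then $2^k$. In particular, the solution is unique if and only if $k=0$ (Theorem 2.5).
- Arbitrary underdamped data have at most one solution. A recursion without branching decides whether it exists and whether it is physical (Theorem 3.2). Uniqueness also holds within the class of underdamped networks observed on a zero forcing set (Theorem 3.3).
- An open set of data with real eigenvalues has at least $2^{n-1}(n-1)!$ physical solutions (Theorem 4.3). This is within a factor $2^{n-1}$ of the bound for complex solutions.
- Physical solvability, with a promised margin, is decidable in polynomial time for underdamped data and is NP-hard for distinct negative eigenvalues (Theorems 5.2 and 5.3).

Several ingredients have precedents. Removing one mass at a time is the method of [17]. Choosing the extracted constant as an extremum recalls Brune's synthesis of electrical networks [5]. The necessity of the ballot condition is a form of the known constraints on the sign characteristic of a self-adjoint matrix polynomial [13]. Signed counts as lower bounds for real solutions appear, for example, in [10]. Zero forcing was used to identify undamped Hamiltonians in [7].

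We use the following notation. A *pair of order $j$* consists of real monic polynomials $(p_j,p_{j-1})$ of degrees $2j$ and $2j-2$. For such a pair we write

$$
f_j:=p_j/p_{j-1}=\lambda^2+a_j\lambda+r_j(\lambda),\qquad r_j(\infty)\text{ finite}.\tag{3}
$$

Distances between polynomials or pencils are measured coefficientwise in the maximum norm. The symbol $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise. The first coordinate vector is $e$.

Section 2 treats real solvability, and Section 3 treats underdamped data. Section 4 constructs data with many solutions. Section 5 determines the complexity of the physical problem. Examples and concluding remarks follow in Sections 6 and 7.

## 2 Solvability over the Real Numbers

The determinants of a chain satisfy $p_0=1$, $p_1=q_1$ and

$$
p_j=q_jp_{j-1}-\ell_j^2p_{j-2},\qquad j\ge2.\tag{4}
$$

A *reduction* of a pair of order $j\ge2$ is a choice of real $q_j$ and $\ell_j\not\equiv0$ as in (1), together with a monic $p_{j-2}$ of degree $2j-4$, such that (4) holds. It produces the pair $(p_{j-1},p_{j-2})$. The solutions of Problem TS correspond to the sequences of $n-1$ successive reductions of the data.

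In a reduction, the coefficient $a_j$ must be the one in (3), and

$$
c_j-r_j=\frac{\ell_j^2}{f_{j-1}},\qquad c_j-r_j(\infty)=b_j^2.\tag{5}
$$

If $p_j$ and $p_{j-1}$ are coprime, then (4) shows that $p_{j-1}$ is coprime to both $p_{j-2}$ and $\ell_j$.

The first lemma is essentially the step used in [17].

**Lemma 2.1** *Let $p_j$ and $p_{j-1}$ be coprime, and suppose that the coefficient of $1/\lambda$ in the expansion of $r_j$ at infinity is nonzero. Then the reductions correspond bijectively to the real zeros $z$ of $r_j'$ with $r_j(z)>r_j(\infty)$, through*

$$
c_j=r_j(z),\qquad b_j=\sqrt{c_j-r_j(\infty)},\qquad \ell_j=b_j(\lambda-z).
$$

**Proof:** If $b_j=0$, then (5) gives $r_j-r_j(\infty)=O(\lambda^{-2})$, which is excluded. Hence $\ell_j$ has a real zero $z$, and $p_{j-1}(z)\ne0$. By (5), $r_j(z)=c_j>r_j(\infty)$ and $r_j'(z)=0$.

Conversely, for such a point $z$, the polynomial $q_jp_{j-1}-p_j=(c_j-r_j)p_{j-1}$ has degree $2j-2$, leading coefficient $b_j^2$, and a multiple zero at $z$. Division by $\ell_j^2$ gives $p_{j-2}$. □

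Let $\nu_j(x)$ be the Cauchy index of $f_j$ on $(-\infty,x)$. It is the number of poles there at which $f_j$ jumps from $-\infty$ to $+\infty$, minus the number at which it jumps from $+\infty$ to $-\infty$. A pair satisfies the *ballot condition* if

$$
\nu_j(x)\ge0\ \text{ for all real }x,\qquad \nu_j(+\infty)=0.\tag{6}
$$

This condition can be read off from the order of the real eigenvalues. Suppose that the two lists are disjoint and that the real $\mu_i$ are $\mu_1<\dots<\mu_{2k}$. Let $m_i$ be the number of real $\lambda$'s below $\mu_i$, counted with multiplicity. The residue of $f_n$ at $\mu_i$ has the sign $\sigma_i=(-1)^{i+m_i}$. Thus (6) says that

$$
\sigma_1+\dots+\sigma_i\ge0\quad(1\le i<2k),\qquad \sigma_1+\dots+\sigma_{2k}=0.
$$

The nonreal eigenvalues play no part in it.

**Lemma 2.2** *For a reduction of a coprime pair, and for all but finitely many real $x$,*

$$
\nu_{j-1}(x)=\nu_j(x)-[\,f_{j-1}(x)<0\,]=\nu_j(x)-[\,r_j(x)>c_j\,].
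$$

**Proof:** We have $f_j=q_j-\ell_j^2/f_{j-1}$, and $\ell_j$ does not vanish at any zero of $f_{j-1}$. So $\nu_j$ is the Cauchy index of $-1/f_{j-1}$. At a zero of $f_{j-1}$, the functions $\nu_j$ and $[f_{j-1}<0]$ have the same jump, while $\nu_{j-1}$ has none. At a pole of $f_{j-1}$, the functions $\nu_{j-1}$ and $[f_{j-1}<0]$ have opposite jumps, while $\nu_j$ has none. All three vanish near $-\infty$. This proves the first equality, and the second follows from (5). □

**Proposition 2.3** *Let $Q$ be any real symmetric monic quadratic pencil, tridiagonal or not. If $p_n$ and $p_{n-1}$ are coprime, they satisfy the ballot condition.*

**Proof:** Let $\operatorname{neg}$ denote the number of negative eigenvalues of a matrix. Away from the zeros of $p_np_{n-1}$, the Schur complement formula gives

$$
\operatorname{neg}Q(x)=\operatorname{neg}Q_{n-1}(x)+[f_n(x)<0].
$$

The left side is constant near each zero of $p_{n-1}$. Hence $\operatorname{neg}Q_{n-1}$ and $\nu_n$ have the same jumps. Both vanish near $-\infty$, so they agree off a finite set, and (6) follows. □

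We call a pair of order $j\ge2$ *regular* if it is coprime, $p_{j-1}$ has simple zeros, and $r_j'$ has $4j-6$ simple complex zeros at which $r_j$ takes distinct values, all different from $r_j(\infty)$. Since $r_j$ has degree $2j-2$, these are all its critical points. In particular $\infty$ is not critical, and Lemma 2.1 applies.

A pair is *generic* if it is regular and so is every pair of order at least $2$ obtained from it by successive reductions. Pairs of order $1$ count as generic.

**Lemma 2.4** *The nongeneric pairs of order $n$ lie in a proper algebraic subset of the coefficient space $\mathbb R^{4n-2}$.*

**Proof:** In every degree there are complex rational functions with simple critical points and distinct critical values. After Möbius changes of variable and value, the poles are simple and finite, and the value at $\infty$ is not critical. Regularity is expressed by the nonvanishing of resultants and discriminants, and these are therefore not identically zero. So the nonregular pairs of order $j$ form a semialgebraic set of dimension at most $4j-3$.

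By (4), a nongeneric pair of order $n$ is a polynomial function of such a pair, for some $j$, and of $4(n-j)$ further coefficients. The nongeneric pairs thus lie in a semialgebraic set of dimension at most $4n-3$. Its Zariski closure has the same dimension. □

We now attach signs to the solutions. Let a regular pair satisfy (6), and put

$$
\Omega=\{x\in\mathbb R:\ p_{j-1}(x)\ne0,\ \nu_j(x)=0\}\cup\{\infty\}.
$$

This is a union of open arcs of the real projective line, or the whole line. At the right end of an arc the residue of $r_j$ is positive, and at the left end it is negative. Hence $r_j\to-\infty$ at all ends, and

$$
\gamma:=\max_{\Omega}r_j
$$

is attained. Since $\infty$ is not critical, $\gamma>r_j(\infty)$, and the maximizer is a unique finite critical point $z_0$.

We give the sign $-1$ to a reduction at a local maximum $z\ne z_0$, and the sign $+1$ to all other reductions. The *sign of a solution* is the product of the signs of its $n-1$ reductions. By Proposition 2.3, all the pairs that occur in a solution satisfy (6), so this is well defined.

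**Theorem 2.5** *Let the data of Problem TS be generic, and let exactly $2k$ of the $\mu_i$ be real. Then a solution exists if and only if the ballot condition holds. In that case*

$$
\sum_{\text{solutions }Q}\operatorname{sign}Q=2^k.\tag{7}
$$

*In particular, there is exactly one solution if $k=0$, and there is an even number, at least $2^k$, if $k\ge1$.*

**Proof:** Necessity is Proposition 2.3. We prove (7) by induction on $n$. For a pair of order $1$ we have $k=0$ and the single solution $q_1=p_1$.

Let $n\ge2$. By Lemma 2.2, a reduction produces a pair satisfying (6) if and only if $r_n\le c_n$ on $\Omega$, that is, $c_n\ge\gamma$. Since $\gamma>r_n(\infty)$, Lemma 2.1 shows that these reductions correspond exactly to the real critical values

$$
\gamma=\gamma_0<\gamma_1<\dots<\gamma_h
$$

of $r_n$ that are at least $\gamma$. Each belongs to a real critical point, because conjugate critical points cannot share a value.

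Put $\gamma_{h+1}=+\infty$. For $\gamma_i<c<\gamma_{i+1}$, the equation $r_n(x)=c$ has a constant even number $2k_i$ of real roots. For large $c$ there is one real root near each real pole, so $k_h=k$. For $i\ge1$, we have $k_i=k_{i-1}+1$ if $\gamma_i$ is a local minimum value, and $k_i=k_{i-1}-1$ if it is a local maximum value.

In the reduction at $\gamma_i$, the zeros of $p_{n-2}$ are the roots of $r_n=\gamma_i$ other than the double root. The number of real ones is $2k_0$ for $i=0$, and $2\min\{k_{i-1},k_i\}$ for $i\ge1$. By induction, the solutions that start with $\gamma_0$ contribute $2^{k_0}$ to the sum. Those that start with $\gamma_i$, $i\ge1$, contribute

$$
\pm2^{\min\{k_{i-1},k_i\}}=2^{k_i}-2^{k_{i-1}}.
$$

The total telescopes to $2^k$.

If $k=0$, then $\Omega$ is the whole projective line. Hence $h=0$ and $k_0=0$, and uniqueness follows by induction. □

**Corollary 2.6** *(a) If a real symmetric monic quadratic pencil has a generic pair $(p_n,p_{n-1})$, then some chain has the same two spectra.*

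*(b) If generic data satisfy the ballot condition, then all solutions become physical when both spectra are moved sufficiently far to the left.*

**Proof:** Part (a) combines Proposition 2.3 and Theorem 2.5. For (b), moving the spectra left by $t$ replaces $Q(\lambda)$ by $Q(\lambda+t)$. This leaves $b_j$ unchanged and replaces $a_j,d_j,c_j$ by

$$
a_j+2t,\qquad d_j+tb_j,\qquad c_j+ta_j+t^2.
$$

There are finitely many solutions, and all have $b_j>0$. Hence (2) holds for large $t$. □

## 3 Uniqueness and Physical Solvability for Underdamped Data

In this section no genericity is assumed. We first state the recursion.

**Algorithm 3.1** *(Reconstruction from underdamped data)*

**Step 0.** Form $p_n$ and $p_{n-1}$ from the data, and let $j:=n$.

**Step 1.** Compute $a_j$ and $r_j$ from (3), and set

$$
c_j:=\sup_{x\in\mathbb R}r_j(x),\qquad q_j:=\lambda^2+a_j\lambda+c_j.
$$

**Step 2.** Write $q_jp_{j-1}-p_j=\ell_j^2p_{j-2}$, where $\ell_j\not\equiv0$ is real of degree at most $1$, and $p_{j-2}$ is monic of degree $2j-4$ with no real zero. If this is impossible, report a breakdown.

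**Step 3.** If $j=2$, set $q_1:=p_1$ and stop. Otherwise decrease $j$ by one and return to Step 1.

The factorization in Step 2 is unique when it exists, because $\ell_j^2$ must carry all the real zeros and the leading coefficient.

**Theorem 3.2** *Suppose that no $\mu_i$ is real.*

*(a) Problem TS has at most one solution. It has one if and only if Algorithm 3.1 does not break down, and the solution is then the output. Generic data cause no breakdown.*

*(b) A physical solution exists if and only if there is no breakdown, each $r_j$ attains its supremum at a point $z_j<0$, and the numbers*

$$
a_j,\qquad c_j,\qquad b_j=\sqrt{c_j-r_j(\infty)},\qquad d_j=-b_jz_j
$$

*satisfy $a_j\ge b_j+b_{j+1}$ and $c_j\ge d_j+d_{j+1}$ for $1\le j\le n$, with the end conventions of (2).*

**Proof:** Let $Q$ be a solution. The symmetric matrix $Q_{n-1}(x)$ is nonsingular for all real $x$ and positive definite for large $x$. It is therefore positive definite for all real $x$. Hence $p_1,\dots,p_{n-1}$ are positive on $\mathbb R$.

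By (5), $c_j-r_j\ge0$ on $\mathbb R$ for $2\le j\le n$. If $b_j\ne0$, this function vanishes at $z_j=-d_j/b_j$ and nowhere else. If $b_j=0$, it is positive and tends to $0$ at infinity. In both cases $c_j=\sup r_j$. By downward induction on $j$, the algorithm returns the entries of $Q$.

Conversely, an output of the algorithm satisfies (4), so it is a solution. The last assertion of (a) follows from Theorem 2.5. Part (b) is (2) written for the unique candidate. □

The same principle applies to other structures. A pencil *has graph* $G$ if its entry $Q_{uv}$, $u\ne v$, is a nonzero polynomial exactly when $uv$ is an edge of $G$. A set $Z$ of vertices is a *zero forcing set* [1] if it grows to the whole vertex set by repeating the following move: when a vertex of the set has exactly one neighbor outside it, add that neighbor. Examples are an end of a path, the leaves of a tree, one side of a rectangular grid, and the first $m$ indices of a full band of half-bandwidth $m$.

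**Theorem 3.3** *Let $Z$ be a zero forcing set of $G$, with complement $W$. Let $Q$ and $\widetilde Q$ be real symmetric monic quadratic pencils with graph $G$, such that $\det Q_{WW}$ and $\det\widetilde Q_{WW}$ have no real zeros. If $(Q^{-1})_{ZZ}=(\widetilde Q^{-1})_{ZZ}$, then $\widetilde Q=DQD$ for a diagonal matrix $D$ of signs.*

**Proof:** We use induction on $|W|$, the case $W=\emptyset$ being trivial. The data determine the Schur complement

$$
F=Q_{ZZ}-Q_{ZW}Q_{WW}^{-1}Q_{WZ}.
$$

Choose $u\in Z$ with exactly one neighbor $w\in W$, and write $Q_{uw}=-\ell=-(b\lambda+d)$. Put

$$
g=(Q_{WW}^{-1})_{ww},\qquad h_v=(Q_{WW}^{-1}Q_{Wv})_w\quad(v\in Z).
$$

As before, $Q_{WW}(x)$ is positive definite on $\mathbb R$. Thus $g$ is positive on $\mathbb R$ and $\lambda^2g\to1$ at infinity. Also $h_v$ has no real pole and is $O(1/\lambda)$.

We have $F_{uu}=Q_{uu}-\ell^2g$. The argument of Theorem 3.2 determines $Q_{uu}$, and hence $\ell^2g$. The real zero of this function, if any, and its behavior at infinity determine $\ell$ up to sign. We fix the sign by changing that of the coordinate $w$. Now $g$ and $h_u=-\ell g$ are known.

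For $v\in Z\setminus\{u\}$ we have $F_{uv}=Q_{uv}+\ell h_v$. If $b=0$, then $Q_{uv}$ is the polynomial part of $F_{uv}$. If $b\ne0$, then $Q_{uv}$ has the same slope at infinity as $F_{uv}$ and the same value at $-d/b$. In both cases $Q_{uv}$ is determined, and so is $h_v$.

The Schur complement $F'$ of $Q$ on $Z\cup\{w\}$ has the entries

$$
F'_{ww}=1/g,\qquad F'_{wv}=h_v/g,\qquad F'_{vv'}=F_{vv'}+h_vh_{v'}/g\qquad(v,v'\in Z).
$$

It is therefore determined, and the induction hypothesis applies to $Z\cup\{w\}$. □

## 4 Nonuniqueness for Overdamped Data

We first construct $(n-1)!$ explicit chains whose two spectra agree and have $n-1$ eigenvalues in common. We then separate the common eigenvalues by a perturbation of controlled size. The construction uses Darboux transformations of Jacobi matrices; see [6].

Let $\mathcal T$ be the set of real symmetric tridiagonal matrices with nonnegative off-diagonal entries and spectrum in $[1.15,7]$. Write $g_T(\lambda)=e^T(\lambda I+T)^{-1}e$. Fix $T\in\mathcal T$ of order $n-1$, a number $0\le\omega\le1/2$, and a set $Y\subset[0.95,1.05]$ of $n-1$ numbers. Define

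$$
f=(\lambda+10)(\lambda+\tfrac12)+\omega^2g_T,\qquad p_{n-1}=\det(\lambda I+T)\prod_{y\in Y}(\lambda+y),\qquad p_n=fp_{n-1}.\tag{8}
$$

Let $\pi=(y_n,\dots,y_2)$ be an ordering of $Y$. Start from $(a_n,\rho_n,\omega_n,T_n)=(10.5,\,5,\,\omega,\,T)$, and do the following for $j=n,\dots,2$.

Factor $T_j-y_jI=UU^T$, with $U$ upper bidiagonal. Put $\widehat T=U^TU+y_jI$, $s=\widehat T_{11}$ and $t=\widehat T_{12}$. Delete the first row and column of $\widehat T$ to get $\check T$. Factor $\check T-y_jI=LL^T$, with $L$ lower bidiagonal. Both factors are taken with positive diagonal. Set

$$
\begin{gathered}
b_j=\omega_j/U_{11},\qquad c_j=\rho_j+b_j^2,\qquad d_j=y_jb_j,\\
a_{j-1}=s+y_j,\qquad\rho_{j-1}=sy_j-t^2,\qquad\omega_{j-1}=tL_{11},\qquad T_{j-1}=L^TL+y_jI.
\end{gathered}\tag{9}
$$

For $j=2$ we take $t=\omega_1=0$ and $T_1$ empty, and we finish with $c_1=\rho_1$. Let $Q^\pi$ be the resulting pencil (1).

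**Lemma 4.1** *(a) The pencil $Q^\pi$ has the two polynomials (8). More precisely, for $2\le j\le n$,*

$$
f_j=\lambda^2+a_j\lambda+\rho_j+\omega_j^2g_{T_j},\qquad p_{j-1}=\det(\lambda I+T_j)\prod_{i=2}^j(\lambda+y_i).\tag{10}
$$

*(b) There is an absolute integer constant $\Lambda\ge2$ with the following properties. The coefficients of $Q^\pi$ are at most $\Lambda$ in modulus. If $\omega$ and $T$ change by at most $\Delta$, the latter in the Frobenius norm, these coefficients change by at most $\Lambda^n\Delta$. If $\omega$ and the off-diagonal entries $T_{i,i+1}$ are at least $\tau$, then $\omega_j,b_j,d_j\ge\Lambda^{-n}\tau$ for $j\ge2$.*

**Proof:** The matrix $\widehat T$ is similar to $T_j$, and $T_{j-1}$ is similar to $\check T$. By interlacing, all these matrices lie in $\mathcal T$, so the factorizations exist.

(a) Write $y=y_j$. From $\widehat T=U^{-1}T_jU$ and $Ue=U_{11}e$ we obtain

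$$
g_{\widehat T}=U_{11}^2\,e^T(T_j-yI)^{-1}(\lambda I+T_j)^{-1}e,\qquad g_{T_j}(-y)=U_{11}^{-2}.
$$

The resolvent identity then gives

$$
g_{T_j}=U_{11}^{-2}\bigl(1-(\lambda+y)g_{\widehat T}\bigr).
$$

Similarly, $L^Te=L_{11}e$ gives $L_{11}^2g_{T_{j-1}}=1-(\lambda+y)g_{\check T}$. Also $1/g_{\widehat T}=\lambda+s-t^2g_{\check T}$.

Define $f_j$ by the first formula in (10) for all $j\ge1$. The three identities yield

$$
f_{j-1}=\frac{\lambda+y}{g_{\widehat T}}=(\lambda+y)\frac{\det(\lambda I+T_j)}{\det(\lambda I+T_{j-1})},\qquad f_j=q_j-\frac{\ell_j^2}{f_{j-1}}.
$$

Since $f_1=q_1$, the $f_j$ are the ratios of consecutive leading minors of $Q^\pi$. The product $p_{j-1}=f_1\cdots f_{j-1}$ telescopes to the second formula in (10).

(b) All the matrices that are factored lie in the convex set $0.1I\preceq A\preceq7I$. On this set, the Cholesky factor has bounded spectral norm, and its diagonal entries lie in $[\sqrt{0.1},\sqrt7]$. Its differential is $dL=L\,\Phi(L^{-1}\,dA\,L^{-T})$, where $\Phi$ takes the lower triangle and halves the diagonal. So the factor is Lipschitz in the Frobenius norm, with an absolute constant. The same holds for $U$.

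Each step (9) therefore has bounded scalar outputs and an absolute Lipschitz constant. Finally, passing from $UU^T$ to $U^TU$ multiplies the $i$th off-diagonal entry by $U_{ii}/U_{i+1,i+1}$, and likewise for $L$. These ratios are bounded below, which gives the last assertion. □

**Lemma 4.2** *Let $T,\omega,Y$ and $0<\tau,\varepsilon<1$ be rational. Suppose that $\omega$, the entries $T_{i,i+1}$, and the gaps between the points of $Y$ are all at least $\tau$. In time polynomial in the length of this input, one can compute data for Problem TS, consisting of $4n-2$ distinct negative rationals, such that*

*(a) every solution lies within $\varepsilon$ of some $Q^\pi$;*

*(b) every $Q^\pi$ has a solution within $\varepsilon$ of it, and there are at least $2^{n-1}(n-1)!$ solutions in all.*

*Both conclusions also hold for all sufficiently nearby data.*

**Proof:** We write $A\lesssim B$ for $A\le(2/\tau)^{O(n)}B$, with an absolute implied constant. Put $x_0=-1.1$. Call a pair of order $j$ *separated* if it is coprime and its ratio has $j-1$ simple poles with positive residues to the left of $x_0$, and $j-1$ simple poles with negative residues to the right of $x_0$.

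Every reduction of a separated pair is separated. Indeed, by Lemma 2.2 the new Cauchy index is at least $j-2$ on both sides of $x_0$, and it vanishes at $\pm\infty$. The new ratio has only $2j-4$ poles, so these must be placed as stated.

*The data.* For a small rational $\delta>0$, let

$$
\widehat f=f-\delta\sum_{y\in Y}\frac1{\lambda+y}.
$$

The pair $(\widehat fp_{n-1},p_{n-1})$ is separated, because $T$ is an unreduced Jacobi matrix. We have $f(x_0)\le-5.34+20\omega^2\le-0.34$ and $f(0)\ge5$. Hence $\widehat f(x_0)<0<\widehat f(0)$ for $\delta<1/(100n)$.

The sign changes of $\widehat f$ now give $2n$ distinct negative zeros: one beyond each extreme pole, two in the gap containing $x_0$, and one in every other gap between poles.

Approximate the zeros and poles of $\widehat f$ by negative rationals. Preserve their order and the position of the poles relative to $x_0$, and change the coefficients of the pair by at most $\delta$. Real root isolation does this in polynomial time [3]. The resulting pair $(\tilde p_n,\tilde p_{n-1})$ is separated, since the signs of the residues depend only on the order. Its distance from (8) is $\lesssim\delta$.

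*One reduction.* Let $(p_j,p_{j-1})$ be a pair reached by (9), and let $Y_j$ be the set of the $j-1$ points of $Y$ not yet used. By (10), both polynomials vanish on $-Y_j$. Suppose that $(\tilde p_j,\tilde p_{j-1})$ is separated and that

$$
\operatorname{dist}\bigl((\tilde p_j,\tilde p_{j-1}),(p_j,p_{j-1})\bigr)\le E,\qquad|\tilde p_j(-y)|,\ |\tilde p_{j-1}(-y)|\le E^2\quad(y\in Y_j).\tag{11}
$$

Here $E$ is at most a sufficiently high power $(\tau/2)^{O(n)}$. Initially, (11) holds with $E\lesssim\sqrt\delta$.

By (10), $|p_{j-1}'(-y)|\gtrsim1$ for $y\in Y_j$. Hence $\tilde p_{j-1}$ has a zero $\beta_y$ with $|\beta_y+y|\lesssim E^2$, and the residue of $\tilde f_j$ there has modulus $\lesssim E^2$. These are all the poles to the right of $x_0$. Thus

$$
\tilde r_j=\tilde r_j(\infty)+\sum_i\frac{\phi_i}{\lambda-\alpha_i}-\sum_{y\in Y_j}\frac{\psi_y}{\lambda-\beta_y},\qquad\phi_i>0,\quad0<\psi_y\lesssim E^2.
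$$

The coefficient $\sum\phi_i-\sum\psi_y$ of $1/\lambda$ differs from $\omega_j^2\gtrsim1$ by an amount $\lesssim E$. So Lemma 2.1 applies, and $\sum\phi_i\gtrsim1$.

Let $R\lesssim1$ be the largest distance between two poles. At a real point $x$ whose distance from the nearest $\beta_y$ is $\Delta$, we have

$$
\tilde r_j'(x)\le-\frac{\sum\phi_i}{(\Delta+R)^2}+\frac{\sum\psi_y}{\Delta^2}.
$$

This is negative unless $\Delta\lesssim E$. Therefore every real critical point $\zeta$ satisfies $|\zeta+y|\lesssim E$ for some $y\in Y_j$. Since $\tilde r_j'\to+\infty$ at $\beta_y$, there is such a critical point on each side of every $\beta_y$.

Fix $\zeta$ and the corresponding $y$. Perform the step (9) with $y_j=y$, and put $\tilde c_j=\tilde r_j(\zeta)$. The polynomial $\widetilde S=\tilde q_j\tilde p_{j-1}-\tilde p_j$ has a multiple zero at $\zeta$, and $S=q_jp_{j-1}-p_j$ has one at $-y$. The equation $\widetilde S'(\zeta)=0$ is linear in $\tilde c_j$, with a coefficient $\tilde p_{j-1}'(\zeta)$ of modulus $\gtrsim1$. Comparing it with $S'(-y)=0$ gives $|\tilde c_j-c_j|\lesssim E$.

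The leading coefficient of $\widetilde S$ is consequently close to $b_j^2\gtrsim1$, so it is positive. Hence $\zeta$ does give a reduction. Polynomial division shows that $\tilde q_j,\tilde\ell_j,\tilde p_{j-2}$ differ from $q_j,\ell_j,p_{j-2}$ by amounts $\lesssim E$. For the other points $y'\in Y_j$,

$$
|\tilde p_{j-2}(-y')|=|\widetilde S(-y')|\,/\,\tilde\ell_j(-y')^2\lesssim E^2.
$$

Thus (11) holds at order $j-1$, with $E$ multiplied by $(2/\tau)^{O(n)}$.

*Conclusion.* Take $\delta=\varepsilon^2(\tau/2)^{\kappa n^2}$, with a large absolute integer $\kappa$. Then the argument applies at all $n-1$ steps, and all errors stay below $\varepsilon$. Every sequence of reductions follows some ordering $\pi$. Every ordering is followed, with at least two choices at each step. Different choices give different zeros of $\tilde\ell_j$, and hence different chains. We used only separation and (11), and these persist for nearby data after doubling the initial $E$. □

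**Theorem 4.3** *For every $n\ge2$ there is a nonempty open set of data, with distinct negative eigenvalues, for which Problem TS has at least $2^{n-1}(n-1)!$ physical solutions.*

**Proof:** Apply Lemma 4.2 to any admissible $T,\omega,Y,\tau$, with $\varepsilon=\Lambda^{-n}\tau/2$. For all data in the resulting open set, the solutions have uniformly bounded coefficients and satisfy $b_j\ge\varepsilon$. As in Corollary 2.6(b), one sufficiently large shift to the left makes all of them physical. □

## 5 Complexity Analysis

We compare underdamped and real spectra on the same computational task, in the ordinary bit model.

**Problem PTS.** The input consists of data for Problem TS with rational real and imaginary parts, and a rational $0<\varepsilon<1$. Answer *yes* if some solution has margin at least $\varepsilon$, and *no* if there is no physical solution. In the remaining case either answer is allowed.

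We begin with a stability estimate for Algorithm 3.1. For $\Gamma\ge2$, call a chain *$\Gamma$-bounded* if its coefficients are at most $\Gamma$ in modulus, all $b_j\ge1/\Gamma$, and

$$
Q_{n-1}(x)\succ\Gamma^{-1}(1+x^2)I\qquad\text{for all real }x.
$$

**Lemma 5.1** *There is an absolute integer constant $\kappa$ with the following property. Let $Q$ be $\Gamma$-bounded, and let $(\tilde p_j,\tilde p_{j-1})$ be a pair within $E\le\Gamma^{-\kappa n}$ of $(p_j,p_{j-1})$. Then Steps 1 and 2 of Algorithm 3.1 succeed on this pair. They return polynomials within $\Gamma^{\kappa n}E$ of $q_j,\ell_j,p_{j-2}$.*

**Proof:** Here $\lesssim$ hides a factor $\Gamma^{O(n)}$. For $i\le n-1$, the polynomial $p_i(x)$ is comparable to $(1+x^2)^i$ on $\mathbb R$ up to such factors. So is $\tilde p_{j-1}$, with $i=j-1$. It follows that $h=\tilde r_j-r_j$ satisfies $|h|,|h'|\lesssim E$ on $\mathbb R$.

Let $z=-d_j/b_j$, so that $|z|\le\Gamma^2$. By (5),

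$$
r_j(z)-r_j(x)\gtrsim\frac{(x-z)^2}{1+x^2}\gtrsim\min\{1,(x-z)^2\}.
$$

If $\tilde r_j(x)\ge\tilde r_j(z)$, then

$$
\min\{1,(x-z)^2\}\lesssim h(x)-h(z)\lesssim E\min\{1,|x-z|\},
$$

and so $|x-z|\lesssim E$. Hence $\tilde r_j$ attains its supremum at a point $\zeta$ with $|\zeta-z|\lesssim E$. Also $|\tilde c_j-c_j|\le\sup|h|\lesssim E$.

The polynomial $\tilde q_j\tilde p_{j-1}-\tilde p_j$ has a multiple zero at $\zeta$, and its leading coefficient is close to $b_j^2\ge\Gamma^{-2}$. Dividing gives $\tilde\ell_j$ and $\tilde p_{j-2}$ with errors $\lesssim E$. In particular, $\tilde p_{j-2}$ has no real zero. □

**Theorem 5.2** *For underdamped data, Problem PTS can be solved in polynomial time.*

**Proof:** Let $N$ be the input length, and suppose first that a solution of margin at least $\varepsilon$ exists. Its matrices $C$ and $K$ are positive semidefinite. The coefficient of $\lambda^{2n-1}$ in $p_n$ is $\operatorname{tr}C$, and that of $\lambda^{2n-2}$ is at least $\operatorname{tr}K$. So all entries are at most $2^{\operatorname{poly}(N)}$.

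Since no $\mu_i$ is real, $p_{n-1}(x)\ge2^{-\operatorname{poly}(N)}(1+x^2)^{n-1}$ on $\mathbb R$. The least eigenvalue of the positive definite matrix $Q_{n-1}(x)$ is at least $p_{n-1}(x)/\|Q_{n-1}(x)\|_2^{n-2}$. Moreover $b_j\ge\varepsilon$. Thus the solution is $\Gamma$-bounded for a number $\Gamma=2^{\operatorname{poly}(N)}$ that can be fixed in advance.

Run Algorithm 3.1, rounding the output of every step to accuracy $\delta$. A step requires real root isolation, comparison of algebraic numbers, a square root and a polynomial division. It takes polynomial time [3]. Answer *no* if a step fails or exceeds the time bound valid for $\Gamma$-bounded solutions. Otherwise we obtain a rational chain $\widehat Q$. Answer *yes* exactly when

1. $\widehat Q$ is $2\Gamma$-bounded and has margin at least $\varepsilon/2$;
2. its two polynomials are within $(2\Gamma)^{-\kappa n^2}\varepsilon/10$ of the input.

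These tests take polynomial time. The matrix inequality in the first one holds if and only if $\det\bigl(\widehat Q_{n-1}(x)-(2\Gamma)^{-1}(1+x^2)I\bigr)$ has no real zero.

If a solution of margin at least $\varepsilon$ exists, Lemma 5.1 shows that $\widehat Q$ is within $\Gamma^{O(n^2)}\delta$ of it. Both tests then pass for a suitable $\delta=2^{-\operatorname{poly}(N)}$.

Conversely, suppose that both tests pass. Apply Lemma 5.1 repeatedly to $\widehat Q$, regarding the input as a perturbation of its two polynomials. This gives an exact solution within $\varepsilon/10$ of $\widehat Q$. That solution has positive margin, so it is physical. □

**Theorem 5.3** *Problem PTS is NP-hard, even when the $4n-2$ prescribed eigenvalues are distinct negative rationals and real solutions are known to exist. In particular, deciding whether Problem TS has a physical solution is NP-hard.*

**Proof:** We reduce from *numerical matching with target sums*, which is NP-complete [11, Problem SP17]. An instance consists of positive integers $A_i,A_i',B_i$, $1\le i\le h$. It asks whether the $A$'s can be paired with the $A'$'s so that the $i$th pair has sum $B_i$. We may assume that $\sum A_i+\sum A_i'=\sum B_i$. Let $N$ be the largest of the integers.

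Put $n=2h+1$ and $\eta=1/(\kappa_0N^2)$, where $\kappa_0$ is a large absolute integer. Let $Y$ consist of the $2h$ numbers

$$
1+\eta\Bigl(A_i+\frac{i}{10h}\Bigr),\qquad1-\eta\Bigl(A_i'+\frac{i}{10h}\Bigr).
$$

We give them the *labels* $A_i$ and $-A_i'$, respectively. Their gaps are at least $\eta/(10h)$. Let

$$
T^0=\bigoplus_{i=1}^h\begin{bmatrix}6&2\\2&2+\theta_i\end{bmatrix},\qquad\theta_i=-\tfrac75\,\eta\,(B_i-\tfrac12).
$$

Its eigenvalues are close to $4\pm2\sqrt2$, so they lie in the interior of $[1.15,7]$.

*The uncoupled pencils.* Run (9) with $T=T^0$, $\omega=0$ and any ordering $\pi$. On a block that has not yet been reached we have $L=U^T$, so the block is unchanged. The output is therefore a direct sum of the entry $q_n=\lambda^2+10.5\lambda+5$ and $h$ pencils of order two.

The $i$th of these depends only on $\theta=\theta_i$ and on the $i$th consecutive pair $y=1+\xi$, $y'=1+\xi'$ in $\pi$. Let $\begin{bmatrix}s&t\\t&u\end{bmatrix}$ be the leading block of $\widehat T$ in the step that uses $y$. By (9), the two diagonal entries have coefficients $(a,c)$ and $(a',c')$, and the coupling has coefficients $(b,d)$, where

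$$
\begin{gathered}
a=s+y,\qquad c=sy-t^2+b^2,\qquad a'=u+y',\qquad c'=uy',\\
b=t\sqrt{\frac{u-y}{u-y'}},\qquad d=y'b.
\end{gathered}
$$

In that step,

$$
U_{22}^2=2+\theta-y,\qquad U_{12}^2=4/U_{22}^2,\qquad U_{11}^2=6-y-U_{12}^2.
$$

Up to errors $O(\eta^2N^2)$, this gives

$$
s=2-4\xi+4\theta,\qquad t=2-4\xi+3\theta,\qquad u=6+4\xi-3\theta,\qquad b=t+\tfrac15(\xi'-\xi).
$$

At $\xi=\xi'=\theta=0$ we have $(a,c,a',c',b,d)=(3,2,7,6,2,2)$. So every dominance inequality in (2) holds with slack at least $3/4$, except possibly $c\ge d$. For that one,

$$
c-d=\theta+\tfrac75(\xi-\xi')+O(\eta^2N^2).\tag{12}
$$

Let $w_i$ and $w_i'$ be the labels of $y$ and $y'$. Then $(\xi-\xi')/\eta$ differs from the integer $w_i-w_i'$ by at most $1/5$. For large $\kappa_0$, (12) yields

$$
c-d\ge\eta/3\ \text{ if }w_i-w_i'\ge B_i,\qquad c-d\le-\eta/3\ \text{ otherwise}.\tag{13}
$$

Now $\sum(w_i-w_i')\le\sum A_i+\sum A_i'=\sum B_i$. Equality holds only if all $w_i$ are positive and all $w_i'$ are negative. Hence the $h$ inequalities $w_i-w_i'\ge B_i$ hold together exactly when every pair consists of an $A$ followed by an $A'$, with sum $B_i$. Some ordering achieves this if and only if the matching instance is solvable.

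*The coupled pencils.* Put $\tau=\eta/(100n\Lambda^n)$ and $\varepsilon=\Lambda^{-n}\tau/2$. Let $\omega=\tau$, and obtain $T\in\mathcal T$ from $T^0$ by replacing the zeros on its first off-diagonals by $\tau$. By Lemma 4.1, each $Q^\pi$ is within $\eta/100$ of its uncoupled version and has $b_j,d_j\ge2\varepsilon$.

If the matching instance is solvable, (13) shows that some $Q^\pi$ has margin at least $2\varepsilon$. Otherwise every $Q^\pi$ violates an inequality in (2) by at least $\eta/4$.

Apply Lemma 4.2 with tolerance $\varepsilon/3$. In polynomial time it produces distinct negative rational eigenvalues for which real solutions exist. In the first case one of these solutions has margin at least $\varepsilon$. In the second case none is physical. □

## 6 Examples

The following examples of order two can be checked by hand.

**Example 6.1** Let $p_1=\lambda^2+2\lambda+5$ and $p_2=\lambda^4+4\lambda^3+14\lambda^2+18\lambda+26$. These data are underdamped. We find

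$$
a_2=2,\qquad r_2=5+\frac{1-2\lambda}{\lambda^2+2\lambda+5}.
$$

The critical points are $-2$ and $3$. The maximum $r_2(-2)=6$ gives $c_2=6$, $b_2=1$ and $d_2=2$. The unique solution is

$$
C=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad K=\begin{bmatrix}5&-2\\-2&6\end{bmatrix},
$$

and it is physical. The other critical point gives $b_2^2=-1/4$, which is the second complex solution allowed by the bound of [17].

**Example 6.2** Let $\{\mu_i\}=\{-6,-4\}$ and $\{\lambda_i\}=\{-7,-5,-4\pm\sqrt3\}$. Here $k=1$ and $(\sigma_1,\sigma_2)=(1,-1)$, so the ballot condition holds. The two solutions are

$$
C=\begin{bmatrix}10&-2\\-2&10\end{bmatrix},\quad K=\begin{bmatrix}24&-11\\-11&24\end{bmatrix}
\qquad\text{and}\qquad
C=\begin{bmatrix}10&-1\\-1&10\end{bmatrix},\quad K=\begin{bmatrix}24&-7\\-7&21\end{bmatrix}.
$$

Both are physical. If the same $\mu_i$ are combined with four nonreal $\lambda_i$, then $\sigma_1=-1$ and no real solution exists.

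## 7 Concluding Remarks

For generic two-spectra data, the ballot condition takes the place that interlacing has in the undamped theory. For underdamped data, the many complex solutions of Ram and Elhay contain at most one real chain, and Theorem 3.2 states exactly when it is physical. For arbitrary data, Theorem 5.3 rules out a criterion for physical solvability that can be tested in polynomial time, unless P = NP.

Two questions remain open here. The largest number of physical solutions for generic data lies between $2^{n-1}(n-1)!$ and $(2n-2)!/(n-1)!$, and we have not determined it. Our hardness proof uses $2n-2$ real eigenvalues of the subpencil, and we do not know the complexity when their number is positive but bounded.
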